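# What Is a Ranking Worth? A Tight Reduction from Multiple Options to Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a learner gain in preference-based reinforcement learning (PbRL) by having $K$ options ranked instead of two compared? Lee, Yi and Oh (2025) proved a gain for one algorithm under linear rewards, and their lower bound leaves room for a $K^2$-fold saving in queries. We answer the question for all algorithms and all reward functions, by manufacturing Plackett–Luce rankings from pairwise comparisons. For unknown, unbounded rewards, producing one ranking with total variation error $\delta$ takes

$$\Theta\Big(K\log K+K\min\Big\{K,\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\}\Big)$$

comparisons. Hence any learner that uses $T$ rankings can be run on $O(TK\log(KT/\delta))$ comparisons. For linear rewards with parameter norm at most $B$, the long-run cost is $O(K\min\{B,\log K\})$ per ranking, and a two-dimensional instance attains this superlinear gain. We also show that a ranking can be replaced by $O(\log^2(K/\delta))$ batches of $K$ parallel comparisons. The near-linear ceiling depends on the noise model: under Gaussian noise, a ranking can be worth $\Omega(K^2)$ comparisons.

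## 1 Introduction

In PbRL, and especially in the alignment of language models, labelers are often asked to rank several responses at once [12]. The usual justification is that a ranking of $K$ options contains $\binom K2$ pairwise outcomes. Early guarantees did not reflect this and worsened with $K$ [16].

Lee, Yi and Oh [11] obtained a guarantee that improves with the number of options. For $d$-dimensional linear rewards and offered sets $S_1,\dots,S_T$, their suboptimality gap has leading term $\tilde O\big(\frac dT\sqrt{\sum_t 1/|S_t|}\big)$, and their lower bound is $\Omega(d/(K\sqrt T))$. Counted in queries, the upper bound saves a factor of up to $K$, while the lower bound allows $K^2$.

Even matching minimax bounds would describe only the hardest instance of one reward class under one objective. Rankings might help far more on other instances, with neural rewards, or in multi-step problems. We therefore ask:

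> *In an arbitrary learning problem, how many pairwise comparisons can one ranking of $K$ options replace?*

Our answer is a reduction. We generate a fresh Plackett–Luce (PL) ranking from a nearly linear number of comparisons, without estimating the rewards accurately. A learner given these rankings behaves as it would with real ones.

| Work | Scope | Comparisons that one ranking replaces |
|---|---|---|
| Wang et al. [15] | Disjoint pairs | At least $\lfloor K/2\rfloor$ |
| Lee et al. [11] | Linear rewards, worst case | Up to $K$ achieved, $K^2$ not excluded |
| Goswami [7] | Fisher information | At most $\binom K2$ |
| **Theorem 2(a)** | Every learner and reward | $O(K\log(KT/\delta))$ |
| **Theorems 2(c), 4** | Linear rewards, largest long-run gain | $\Theta(K\min\{B,\log K\})$ |

Our contributions are the following.

- **The cost of a ranking.** We determine it up to absolute constants for all $K$ and all $0\le\delta\le1/16$ (Theorem 1). The count $\binom K2$ is the right order for zero error, but error $K^{-100}$ costs only $\Theta(K\log K)$.
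- **A reduction for all of PbRL.** Every ranking learner can be emulated with comparisons, with no assumption on rewards, dynamics or objective (Theorem 2). Pairwise lower bounds therefore transfer to rankings.
- **Rankings as parallelism.** When options may be repeated, a ranking is equivalent up to logarithmic factors to a batch of $K$ comparisons (Theorem 3).
- **A superlinear benefit.** In the model of [11], rankings can save a factor $K\min\{B,\log K\}$, which matches the reduction (Theorem 4).

## 2 Related Works

**Learning from rankings.** Worst-case rates under the PL model are known for score estimation [8] and best-item identification [13]. In PbRL, Wang, Liu and Jin [15] use the fact that disjoint pairs in a PL ranking give independent comparisons. We prove a converse. Goswami [7] shows that the Fisher information of a ranking lies between $1/(K-1)$ and $1$ times that of all $\binom K2$ independent comparisons, which is a local statement. For winner-only feedback, Vojnović and Yun [14] study how the value of larger sets depends on the noise.

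**Sampling from comparisons.** Two works are closest to ours. Fotakis, Kalavasis and Tzamos [5] combine learning with perfect sampling to draw one exact *winner* from passively observed comparisons, assuming bounded weight ratios. Chierichetti et al. [1] learn the winner distribution of every subset to error $\varepsilon$ with $O(K\log K/\varepsilon^2)$ comparisons. Drawing a ranking from their estimate, with a union bound over positions, would cost $\tilde O(K^3/\delta^2)$. Our ladders are a coarse version of their ordered clusters.

**Borrowed tools.** The coin Odds below is the logistic, or two-coin, Bernoulli factory [6, 10]. The coin Ratio adapts Huber's linear factories [9, 10]. We also use the Bernoulli race [2], and ideas from noisy search and knockout tournaments [3, 4]. We prove every property of these tools that we need.

## 3 Problem Setting and Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$. Logarithms are natural unless a base is shown, and $O,\Omega,\Theta$ hide only absolute constants.

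**Definition 1 (PL model).** Item $i$ has an unknown reward $r_i\in\mathbb R$ and weight $w_i=e^{r_i}$. A ranking $\sigma$ of a set $S$ has probability

$$\mathrm{PL}_w(\sigma)=\prod_{j=1}^{|S|}\frac{w_{\sigma_j}}{\sum_{k\ge j}w_{\sigma_k}}.$$

Equivalently, $\sigma$ lists independent exponential variables of rates $w_i$ in increasing order. A *comparison* is the case $|S|=2$, so $i$ beats $j$ with probability $w_i/(w_i+w_j)$. Each query is answered with fresh randomness. Comparing an item with itself means tossing a private fair coin.

**Definition 2 (Simulator).** A simulator adaptively compares items of $[K]$, halts almost surely, and outputs a ranking. It is *$\delta$-accurate* if, for every $w$, its output law is within total variation distance $\delta$ of $\mathrm{PL}_w$. Its *cost* is the supremum over $w$ of the expected number of comparisons. Let $\mathsf C(K,\delta)$ be the infimum of the costs of $\delta$-accurate simulators.

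**Learners and emulators.** In round $t\le T$, a *ranking learner* offers a set $S_t$ of at most $K$ items and receives a PL ranking. Items may be context–action pairs or whole trajectories. The learner's other interactions with its environment, and its output, are arbitrary.

An *emulator* runs the learner and supplies each ranking using comparisons only. It may ask several comparisons per round, and the environment does not react to them. It is *$\delta$-faithful* if, in every environment considered, the law of the learner's entire history and output changes by at most $\delta$ in total variation.

In the *contextual setting* of [11], the items in round $t$ are pairs $(x_t,a)$, where $x_t\in\mathcal X$ and $a\in\mathcal A$. The following assumption from [11] is used only where stated.

**Assumption 1.** The reward is $r(x,a)=\phi(x,a)^\top\theta^\star$, with known features $\phi(x,a)\in\mathbb R^d$ of norm at most $1$, and $\|\theta^\star\|_2\le B$ for a known $B\ge1$.

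### 3.1 Coins from Comparisons

Fix items $i,j$ and a known $\alpha>0$. Put $v=\alpha w_i/w_j$ and $\bar\alpha=\max\{\alpha,1/\alpha\}$.

- **Odds$(i,j,\alpha)$.** Compare $i$ with $j$. If $i$ wins, return $1$ with probability $\min\{1,\alpha\}$. If $j$ wins, return $0$ with probability $\min\{1,1/\alpha\}$. Repeat until a value is returned.
- **Test$(i,j,\alpha,m)$.** Call Odds$(i,j,\alpha)$ $2m$ times. The test *passes* if at most $m$ calls return $1$.
- **Ratio$(i,j,\alpha)$.** Let $z_k=6\cdot2^k$, $b_0=1$ and $b_{k+1}=8^{1/z_k}b_k$. Start a walk at $z=1$ in stage $k=0$. In stage $k$, repeatedly call Odds$(i,j,\alpha b_k)$, moving down by one on a $1$ and up by one on a $0$. On reaching $0$, return $1$. On reaching $z_k$, return $0$ with probability $7/8$, and otherwise enter stage $k+1$.

**Lemma 1.** For all weights:

1. Odds returns $1$ with probability $v/(1+v)$, at expected cost at most $\bar\alpha$.
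2. Test passes with probability at most $(4/v)^m$ and fails with probability at most $(4v)^m$.
3. Ratio has expected cost at most $144\bar\alpha$. If $v\le1/2$, it returns $1$ with probability exactly $v$.

The proof is in Appendix A.3. A test *errs* if it passes when $v\ge8$ or fails when $v\le1/8$. This has probability at most $2^{-m}$.

## 4 Ladder-Race: Rankings from Comparisons

We would like to run the exponential race of Definition 1, but its rates are unknown and may span many scales. Ladder-Race first locates the scales roughly. It then runs the race exactly, changing the unit of time at each scale. Throughout, $R\ge R_0:=2^{34}$.

**Definition 3 (Ladder).** A ladder consists of items $p_1,\dots,p_M$, called *pivots*, and a *level* $\ell(i)\in[M]$ for each item, with $\ell(p_c)=c$. It is *$R$-valid* if

- **(V1)** $1/R\le w_i/w_{p_{\ell(i)}}\le R$ for every $i$;
- **(V2)** $w_{p_{c'}}/w_{p_c}\le R\,2^{-(c'-c)}$ whenever $c\le c'$.

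**Clocks.** For $c\le\ell(i)$ we build a Poisson process of rate $w_i/w_{p_c}$, the *level-$c$ clock* of $i$. Let $h=\lceil\log_2(4R)\rceil$ and $k=\lfloor(\ell(i)-c)/h\rfloor$. Proposals arrive as a Poisson process of rate $2R^22^{-k}$. A proposal becomes a *ring* if all of the following coins return $1$:

$$\text{Ratio}\big(i,p_{c+kh},\tfrac1{2R^2}\big),\qquad \text{Ratio}\big(p_{c+sh},p_{c+(s-1)h},2\big)\quad(s=1,\dots,k).\tag{1}$$

The coin probabilities telescope. The multiplier $2$ on each link lets the proposal rate decay geometrically, so items far below the current scale are almost free.

**Algorithm 1: Ladder-Race**

1. **Input:** a set $S$, a parameter $R$, and a ladder on $S$ or on a superset. Set $U=S$ and $\tau=3R\log|S|$.
2. **For** phase $c=1,\dots,M$:
   - Start fresh level-$c$ clocks for all items in $U$.
   - When an item rings, append it to the ranking and remove it from $U$.
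   - End the phase as soon as $U$ contains no item of level $c$.
   - If the phase reaches time $\tau$, rank $U$ by repeated calls to the exact sampler Winner (Lemma A.1) and exit the loop.
3. **Return** the ranking.

The ladder is supplied by the procedure Build of Lemma A.2.

## 5 Main Results

### 5.1 The Cost of One Ranking

**Theorem 1.** For all $K\ge2$ and $0\le\delta\le1/16$,

$$\mathsf C(K,\delta)=\Theta\Big(K\log K+K\min\Big\{K,\ \frac{\log(1/\delta)}{\log\log(1/\delta)}\Big\}\Big),$$

where the minimum is $K$ for $\delta=0$. Moreover, a $0$-accurate simulator makes at least $\binom K2$ comparisons almost surely, for every $w$.

**Discussion of Theorem 1.** The bound does not depend on the reward scale. Its dependence on $1/\delta$ is sublogarithmic, so errors can be summed over a long interaction at little cost.

**Proof sketch of Theorem 1.** On a valid ladder, all running clocks have rates proportional to the true weights. The output is then exactly PL, and the only error is the chance of a bad ladder. Each item pays a geometric series over phases of length $O(R\log K)$. Verifying $R$-validity takes about $\log K+\log(1/\delta)/\log R$ comparisons per item. Taking $R$ to be a small power of $\log(K/\delta)$ gives the double logarithm.

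For the lower bound, a simulator that places an item late must have seen it lose often enough to rule out a large weight. Appendix A gives the full proof.

### 5.2 A Reduction for Every Learner

**Theorem 2.** Let $0<\delta\le1/16$. In each case below, every ranking learner has a $\delta$-faithful emulator with the stated expected number of comparisons.

**(a)** For arbitrary rewards: $O(|S_t|\log(Kt/\delta))$ in round $t$, all within $S_t$.

**(b)** In the contextual setting with finite $\mathcal X$, $|\mathcal A|=N\ge K$, and $|r|\le B$ for a known $B\in[1,\infty]$: a total of

$$O\big(TK\min\{B,\log K\}+|\mathcal X|N\log(|\mathcal X|N/\delta)\big).$$

**(c)** Under Assumption 1, with arbitrary contexts: a total of $O(TK\min\{B,\log K\})$ plus a term depending only on $d,K,B,\delta$.

**Discussion of Theorem 2.** The proof is in Appendix B. The whole history is reproduced, so the theorem covers suboptimality, estimation error and any other criterion, instance by instance. If a task needs $n$ expected comparisons for success probability $3/4$, it needs $\Omega(n/(K\log(Kn)))$ rankings for success probability $7/8$. As a simple example, Appendix B deduces the lower bound $\Omega(d/\sqrt{KT})$ from the case $K=2$ of the lower bound in [11].

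**Remark 1 (Several comparisons per context).** Pairwise learners here may query a context more than once. No general reduction can avoid this. Suppose contexts never repeat, and in each one a hidden fair coin decides which half of four actions has high reward. The halves are either always $\{1,2\},\{3,4\}$ or always $\{1,3\},\{2,4\}$. Rankings reveal which split is used, whereas one comparison per context yields only fair coins.

A *batch* is a list of at most $K$ comparisons, repetitions allowed, chosen before any of its answers is seen.

**Theorem 3.** For $0<\delta\le1/16$, there is a $\delta$-accurate simulator that uses $O(\log^2(K/\delta))$ batches on every run.

**Discussion of Theorem 3.** The proof is in Appendix C. Conversely, if an item may be listed more than once, one ranking supplies any $\lfloor K/2\rfloor$ independent comparisons [15]. The two kinds of feedback are then equivalent up to logarithmic factors.

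### 5.3 Lower Bound: The Gain Is Attained

**Theorem 4.** Let $K\ge6$ and $B\ge2$. There is a single-context problem with $d=2$ and at most $K+2$ actions with the following property. For every sufficiently small $\varepsilon>0$, there are two parameters satisfying Assumption 1 and an integer $T$, tending to infinity as $\varepsilon\to0$, such that:

1. Some learner finds an $\varepsilon$-optimal action from $T$ rankings, with probability at least $0.95$ under both parameters.
2. Any pairwise learner that does so with probability at least $3/4$ under both parameters makes $\Omega(TK\min\{B,\log K\})$ expected comparisons under one of them.

**Discussion of Theorem 4.** The leading terms of Theorem 2(b,c) are therefore optimal. The instance has $K/2$ good and $K/2$ poor options. The last good option finishes the race about $\log K$ times later than a typical one. Each poor option thus has a longer window in which to cause an informative upset.

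The ceiling fails in the Thurstone model, where the labeler sorts the rewards after adding independent standard Gaussian noise.

**Proposition 1.** Suppose rankings and comparisons both follow the Thurstone model. For every $K\ge2$, there is a single-context linear problem, with two possible parameters and some $\varepsilon$ and $T$, in which statement 1 of Theorem 4 holds and statement 2 holds with $\Omega(TK^2)$.

Both proofs are in Appendix D.

## 6 Conclusion

Under the PL model, the benefit of $K$ options is at most nearly linear in $K$ for every learner and every instance. In linear PbRL, its largest long-run value is $\Theta(K\min\{B,\log K\})$. Our constants are large, so the simulator is a tool for analysis rather than a labeling protocol. We also count answers and not labeler time. It remains open whether $O(\log(K/\delta))$ batches suffice, and which other noise laws admit a near-linear reduction.

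# Appendix

## A Proof of Theorem 1

### A.1 Main Proof of the Upper Bound

**Key lemmas.** The following three lemmas are proved in Appendix A.3.

**Lemma A.1 (Exact winner).** There is a procedure Winner that, for every $w$, returns $i\in[K]$ with probability $w_i/\sum_jw_j$, at expected cost $O(K)$.

**Lemma A.2 (Building a ladder).** Let $m\ge m_0:=\lceil\log_2(512K)\rceil$. There is a procedure Build$(m)$ that returns a ladder on $[K]$ at expected cost $O(Km)$. For each $R\ge R_0$, the ladder is $R$-valid except with probability $2R^{-m/2}$.

Suppose also that $m'\ge m_0$, and that a fixed rule marks at most $K'$ levels of any ladder. At extra expected cost $O(K'm')$, we can further ensure that the marked pivots, renumbered consecutively, satisfy (V2) with $R_0$, except with probability $2R_0^{-m'}$.

The *price* of a clock is its proposal rate times the expected cost of one proposal. By Wald's identity, a clock run until a stopping time has expected cost equal to its price times its expected running time.

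**Lemma A.3 (The race).**

1. For every ladder, the prices of the clocks of one item sum to $O(R^5)$. If the upper bounds in (V1) and (V2) hold, the level-$c$ clock of $i$ has rate $w_i/w_{p_c}$.
2. If all clocks have these rates, Algorithm 1 outputs an exact PL ranking. The same holds if phases end at fixed times and the race continues until all items have rung.
3. The expected cost of Algorithm 1 is $O(R^6|S|\log|S|+|S|^2)$. On an $R$-valid ladder, Winner is called with probability at most $|S|^{-2}$, and the expected cost is $O(R^6|S|\log|S|)$.

*Proof of the upper bound.* Repeated calls to Winner give an exact simulator of cost $O(K^2)$. Now let $\delta>0$ and set

$$L=\log(K/\delta),\qquad R=R_0L^{1/16},\qquad m=\max\{m_0,\lceil4L/\log R\rceil\}.$$

Since $L/\log L\le\log K+\log(1/\delta)/\log\log(1/\delta)$, it suffices to achieve cost $O(K\log K+KL/\log L)$.

Build$(m)$ is within this budget. Its ladder is $R$-valid except with probability $2e^{-2L}\le\delta/(8K)$. It is $R_0$-valid except with probability $1/K$.

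**Case 1: $L>\log^2K$.** Run Algorithm 1. By Lemma A.3 it is $\delta$-accurate, and its expected cost is

$$O(R^6K\log K+K)=O(KL^{7/8})=O(KL/\log L).$$

**Case 2: $L\le\log^2K$.** Here $R=O(\log^{1/8}K)$, and we must avoid paying a power of $R$ throughout the long phases. Call a level *crowded* if it has more than $\log^4K$ items. Put $m'=\lceil6L\rceil\ge m_0$ and add two checks.

First, mark the crowded levels in Lemma A.2. Second, for each crowded $c$ and each level $c'$ with $c<c'\le c+2h$, run Test$(p_{c'},p_c,16R,m')$. These checks cost $O(hRL\cdot K/\log^4K)=O(K)$.

Say that $c'$ is *far* from $c$ if this test passes or if $c'>c+2h$. All other levels $c'\ge c$ are *close* to $c$.

Let $G$ be the event that the ladder is $R$-valid, the crowded pivots satisfy (V2) with $R_0$, and no test in the second check errs. There are at most $K^2$ such tests, and each errs with probability at most $e^{-4L}$. Hence $\mathbb P(G^c)\le\delta/K$. On $G$, for crowded $c$,

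$$\frac{w_i}{w_{p_c}}\le\frac12\ \text{ if }\ell(i)\text{ is far from }c,\qquad \frac{w_i}{w_{p_c}}\ge\frac1{128R^2}\ \text{ if }\ell(i)\text{ is close to }c.\tag{2}$$

Indeed, a pass gives $w_{p_{c'}}/w_{p_c}<1/(2R)$ and a failure gives $w_{p_{c'}}/w_{p_c}>1/(128R)$, after which (V1) applies. The cases $c'=c$ and $c'>c+2h$ follow from validity.

Let $c^*(i)$ be the largest crowded level from which $\ell(i)$ is far, or $0$ if there is none. In crowded phases $c\le c^*(i)$, give $i$ a cheaper clock. This is construction (1) with parameter $R_0$ on the list of crowded pivots, with $i$ attached to $p_{c^*(i)}$. In all other phases use the ordinary clock.

By (2) and Lemma A.3(1), all rates are correct on $G$. The simulator is therefore $\delta$-accurate. The prices of the cheaper clocks of an item sum to $O(1)$.

For the cost, suppose first that $G$ holds and the ladder is $R_0$-valid. If level $c$ has $n_c$ items, phase $c$ lasts at most the maximum of $n_c$ exponentials of rate at least $1/R_0$. Its expected length is thus at most $R_0(1+\log n_c)$. The expected cost of item $i$ has three parts.

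- Uncrowded phases have expected length $O(\log\log K)$ and contribute $O(R^5\log\log K)$.
- Crowded phases $c\le c^*(i)$ contribute $O(\log K)$.
- In the remaining crowded phases, $i$ rings at rate at least $1/(128R^2)$ by (2). It runs there for total expected time at most $128R^2$, which contributes $O(R^7)$.

Each part is $O(\log K)$, and calls to Winner add $O(1)$ in total. The complementary event has probability at most $2/K$ and conditional cost $O(R^6K\log K+K^2)$, so it adds $O(K)$. The race therefore costs $O(K\log K)$. ∎

### A.2 Main Proof of the Lower Bound

Fix a $\delta$-accurate simulator of cost $C$. A finite transcript $\omega$ records its queries, the answers and the output. It has probability

$$\pi(\omega)\prod_{\text{comparisons}}\frac{w_{\rm winner}}{w_{\rm winner}+w_{\rm loser}},\tag{3}$$

where $\pi(\omega)$ does not depend on $w$.

**1) Exact simulation.** Let $\delta=0$, and take a transcript with $\pi(\omega)>0$ and output $\sigma$. Let $\lambda_k$ be the number of losses of $\sigma_k$. Give $\sigma_k$ weight $W\ge1$ and all other items weight $1$.

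Then (3) is at least $W^{-\lambda_k}$ times a positive constant independent of $W$. It is also at most $\mathrm{PL}_w(\sigma)\le W^{-(k-1)}$. Letting $W\to\infty$ gives $\lambda_k\ge k-1$. The transcript therefore has at least $\sum_k(k-1)=\binom K2$ comparisons.

**2) The sorting term.** Assign the weights $W,W^2,\dots,W^K$ in uniformly random order. Take $W$ so large that PL gives the sorted order with probability at least $15/16$. By Markov's inequality, the simulator outputs that order within $4C$ comparisons with probability at least $7/8-1/4=5/8$.

For fixed internal randomness, at most $2^{4C}$ outputs can be reached within $4C$ comparisons. Hence $2^{4C}\ge\frac58K!$, and $C=\Omega(K\log K)$.

**3) The accuracy term.** Let $D=\min\{\log(1/\delta),K\log K\}$. If $D<5$, step 2 suffices, so assume $D\ge5$.

Under equal weights, some item $i$ has at most $C/K$ expected losses. Put $n=\lfloor K/2\rfloor\ge K/3$ and $k=8C/K$. Let $E$ be the event that $i$ loses at most $k$ times and is placed after position $n$. Under equal weights,

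$$\mathbb P(E)\ge\tfrac12-\tfrac1{16}-\tfrac18>\tfrac14.$$

Now raise the weight of $i$ to $W=(6D)^4$. In (3), each loss of $i$ is multiplied by $2/(1+W)\ge1/W$, and each win by at least $1$. Accuracy under the new weights gives

$$\tfrac14W^{-k}\le\delta+\prod_{j=1}^n\frac{K-j}{K-j+W}\le\delta+(1+W/K)^{-n}\le2e^{-D}.$$

For the last step, if $6D\le K$ then $(1+W/K)^n\ge e^{3Dn/K}\ge e^D$. Otherwise $W\ge K^4$, and $(1+W/K)^n\ge K^K\ge e^D$.

Thus $k\ge(D-\log8)/(4\log(6D))$, so $C=\Omega(KD/\log D)$. Finally, $D/\log D\ge\frac12\min\{K,\log(1/\delta)/\log\log(1/\delta)\}$. ∎

### A.3 Proofs of Lemmas for Theorem 1

We twice use the fact that a $\pm1$ walk $Z_t$ with any fixed bias leaves $(0,z)$ in expected time at most $z^2$. Indeed, until the exit, $Z_t^2-t$ is a submartingale if the drift is nonnegative, and $(z-Z_t)^2-t$ is one otherwise.

#### Proof of Lemma 1

In one trial of Odds, the probabilities of returning $1$ and $0$ have ratio $v$ and sum to at least $1/\bar\alpha$. This proves part 1.

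Passing a test needs at least $m$ zeros, and failing needs at least $m$ ones. A union bound over the $\binom{2m}m\le4^m$ sets of positions proves part 2.

In Ratio, $\sum_k1/z_k=1/3$, so $1\le b_k\le2$. Stage $k$ is reached with probability at most $8^{-k}$. The expected number of calls to Odds is therefore at most $\sum_k8^{-k}z_k^2=72$, and each has expected cost at most $2\bar\alpha$.

Consider the process equal to $(b_kv)^z$ while the walk runs, and to the returned value afterwards. It is a martingale within a stage, because

$$\frac y{1+y}\,y^{z-1}+\frac1{1+y}\,y^{z+1}=y^z.$$

It is a martingale across stages, because $(b_kv)^{z_k}=\frac18(b_{k+1}v)^{z_k}$. If $v\le1/2$, it lies in $[0,1]$. The expected output then equals the initial value $v$. ∎

#### Proof of Lemma A.1

Winner repeats the following attempt independently until one succeeds.

1. Run a knockout tournament, with one bye in any round that has an odd number of players. A match in round $s$ lasts until one side leads by $m_s=s(s+2)$ wins. Let $p$ be the champion.
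2. Compare every item once with $p$. Let $Z$ be the number that win, and put $n=10(Z+4)$.
3. Up to $K$ times, draw $(i,k)$ uniformly from $[K]\times[n]$, and accept $i$ if it beats $p$ in $k$ consecutive comparisons. Stop at the first acceptance. If there is none, the attempt fails.
4. Compare each $j\ne i$ with $p$ up to $n$ times. If every such $j$ loses at least once, return $i$. Otherwise the attempt fails.

In steps 3 and 4, each run of comparisons stops at the item's first loss.

*Exactness.* Condition on $(p,n)$ and let $q_i=w_i/(w_i+w_p)$. One draw in step 3 accepts $i$ with probability

$$\beta_i=\frac1{Kn}\sum_{k=1}^nq_i^k=\frac1{Kn}\cdot\frac{w_i}{w_p}(1-q_i^n).$$

The attempt returns $i$ with probability proportional to $\beta_i\prod_{j\ne i}(1-q_j^n)$. This equals $w_i$ times a factor independent of $i$.

*Cost of an attempt.* The tournament costs at most $\sum_sK2^{1-s}(2m_s)^2=O(K)$. Place a token on a heaviest item, and pass it to whoever eliminates its holder.

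If the holder is $\rho\ge1$ times heavier than its opponent, it loses a round-$s$ match with probability $1/(1+\rho^{m_s})$. The expected reciprocal weight of the holder then grows by the factor

$$1+\frac{\rho-1}{1+\rho^{m_s}}\le1+\frac1{m_s}.$$

Against a heavier opponent it cannot grow. So $\Lambda=\max_iw_i/w_p$ satisfies $\mathbb E\Lambda\le\prod_s(1+1/m_s)=2$. Each run in steps 3 and 4 has conditional expected length at most $1+\Lambda$. An attempt therefore costs $O(K)$.

*Success probability.* With probability at least $1/2$ we have $\Lambda\le4$, and then every $q_j\le4/5$. Let $Q=\sum_jq_j\ge1/2$. By Chebyshev's inequality, $|Z-Q|\le2\sqrt Q\le Q/2+2$ with conditional probability at least $3/4$. In that case $5Q+20\le n\le135Q$, so

$$\sum_i\beta_i\ge\frac Q{Kn}\ge\frac1{135K},\qquad \sum_jq_j^n\le Q(4/5)^{n-1}\le Qe^{-Q}\le\frac12.$$

An attempt thus succeeds with probability at least $\frac3{16}(1-e^{-1/135})$. Wald's identity completes the proof. ∎

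#### Proof of Lemma A.2

To *classify* $i$ against $j$, report *below* if Test$(i,j,2^9,m_0)$ passes. Otherwise report *above* if Test$(j,i,2^9,m_0)$ passes, and otherwise report *near*. If neither test errs, these reports imply, respectively,

$$w_i<w_j/64,\qquad w_j<w_i/64,\qquad 2^{-12}<w_i/w_j<2^{12}.$$

Call a ladder *sharp* if $w_{p_{c+1}}\le w_{p_c}/64$ for all $c$, and every item's weight is within a factor $2^{12}$ of its pivot's. A sharp ladder is $R_0$-valid. Build repeats the following two steps independently until it accepts a ladder.

*Propose.* Start with item $1$ as the only pivot, and place each further item $i$ by repeated attempts. An attempt runs binary search through the current pivots, with one comparison per probe. The search ends between a pivot $p_c$ that beat $i$ and a pivot $p_{c+1}$ that lost to $i$. At an end of the list, one of them is absent and is ignored. Classify $i$ against these neighbours.

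- If $i$ is near one of them, attach it to that pivot.
- If $i$ is below $p_c$ and above $p_{c+1}$, insert it as a new pivot.
- Otherwise, try again.

Abandon the proposal if it needs more than $16K$ attempts in total.

*Verify.* For each $i$, run Test$(i,p_{\ell(i)},2^{-15},m)$ and Test$(p_{\ell(i)},i,2^{-15},m)$. For each $c<M$, run Test$(p_{c+1},p_c,8,m)$. If levels are marked, also run Test$(p_{c'},p_c,8,m')$ for consecutive marked levels $c<c'$. Accept if all tests pass.

One repetition costs $O(Km+K'm')$ in expectation. We claim that it accepts with probability at least $1/2$.

The proposal uses at most $64K$ tests, so one of them errs with probability at most $1/8$. Until then, the partial ladder is sharp. Call a probe an *upset* if the winner has at most $1/64$ of the loser's weight. Each pivot is probed at most once per attempt, so an attempt on a sharp ladder has an upset with probability at most $2\sum_{k\ge1}64^{-k}<1/2$.

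In an attempt with no upset and no error, $i$ can be reported neither above $p_c$ nor below $p_{c+1}$, so it is placed. The expected number of attempts until completion or the first error is therefore at most $2K$. This number exceeds $16K$ with probability at most $1/8$.

On a sharp ladder, each of the at most $4K$ verification tests has $v\le1/8$. One of them fails with probability at most $1/8$. This proves the claim.

Now fix a proposal that is not $R$-valid. If (V1) fails, some test has $v>2^{-15}R$ and passes with probability at most $(2^{17}/R)^m\le R^{-m/2}$. If (V2) fails for $c<c'$, the independent tests between these levels all pass with probability at most

$$\prod_{s=c}^{c'-1}\Big(\frac{w_{p_s}}{2w_{p_{s+1}}}\Big)^m=\Big(2^{c'-c}\,\frac{w_{p_{c'}}}{w_{p_c}}\Big)^{-m}\le R^{-m}.$$

The same product gives $R_0^{-m'}$ for the marked pivots. Dividing by the acceptance probability gives the stated bounds. ∎

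#### Proof of Lemma A.3

By Lemma 1, the clock (1) has price at most $2R^22^{-k}\cdot144(2R^2+2k)$. Each value of $k$ arises for at most $h$ levels, so the prices sum to $O(hR^4)=O(R^5)$.

The upper bounds in (V1) and (V2) give $w_i/w_{p_{c+kh}}\le R^2$ and $w_{p_{c+sh}}/w_{p_{c+(s-1)h}}\le1/4$. Every coin in (1) thus has $v\le1/2$. A proposal is accepted with probability $\frac{2^k}{2R^2}\cdot\frac{w_i}{w_{p_c}}$, and Poisson thinning proves part 1.

For part 2, condition on the history up to a ring or the start of a phase. The remaining waiting times are independent exponentials with rates proportional to the weights. The first to ring is $i$ with probability $w_i/\sum_{j\in U}w_j$, independently of when it rings. This law is therefore unchanged by conditioning on a ring before the time limit.

If the limit comes first, the next item comes from Winner or from a later phase, with the same law. So each appended item has the conditional law required by Definition 1.

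For part 3, each clock runs for time at most $\tau$, and ranking by Winner costs $O(|S|^2)$. On an $R$-valid ladder, each item has rate at least $1/R$ in the phase of its own level. A time limit is thus reached with probability at most $|S|e^{-\tau/R}=|S|^{-2}$. ∎

## B Proof of Theorem 2

### B.1 Main Proof of Theorem 2

**Lemma B.1 (Bounded rewards).** Suppose all rewards lie in $[-B,B]$ for a known $B\ge1$, and $|S|\le K$.

1. An exact ranking of $S$ can be generated at expected cost $O(e^{6B}K)$.
2. Given a ladder and $R=O(1)$, there is a procedure of expected cost $O(K^2)$. If the ladder is $R$-valid, the procedure is exact and has expected cost $O(K\min\{B,\log K\})$. This part also allows $B=\infty$.

*Proof of Theorem 2.* **(a)** In round $t$, apply Theorem 1 to $S_t$ with error $\delta/(2t^2)$. While the real and emulated histories agree, couple their next rankings optimally. The histories ever differ with probability at most $\sum_t\delta/(2t^2)\le\delta$.

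**(b)** On the first visit to a context, build a ladder on all $N$ actions, and keep it. Choose $m=O(\log(|\mathcal X|N/\delta))$ so that it fails to be $R_0$-valid with probability at most $\delta/(K|\mathcal X|)$. Generate each ranking by Lemma B.1(2).

Until an invalid ladder is built, every ranking has the correct conditional law. An invalid ladder is ever built with probability at most $\delta/K$. This proves faithfulness. It also shows that invalid ladders add only $O(K)$ expected comparisons per round.

**(c)** Partition the unit ball into finitely many cells of diameter at most $1/B$. List each offered set in a fixed order, and call the sequence of cells of its features its *type*. The number $J$ of types depends only on $d,K,B$.

Build a ladder on the first set of each type, with probability at most $\delta/(KJ)$ of not being $R_0$-valid. Reuse it, position by position, for later sets of that type. Rewards at corresponding positions differ by at most $1$, so weight ratios change by a factor of at most $e^2<8$. A valid ladder thus remains $8R_0$-valid, and the argument for (b) applies. ∎

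**Example: transferring a lower bound.** Theorem 3 of [11], at $K=2$, states the following for an absolute $c_0>0$. Take one context, the unit sphere as feature set, $n\ge d^2/32$, and $\theta^\star\in\{\pm\sqrt{d/(32n)}\}^d$. Then every learner using $n$ comparisons has worst-case expected suboptimality at least $c_0d/\sqrt n$.

Here $\|\theta^\star\|_2\le1$. By Lemma B.1(1), $T$ rankings can be emulated exactly with at most $C_1KT$ expected comparisons, for an absolute $C_1\ge c_0$. Let $KT\ge d^2$ and stop the emulator after $n=\lceil C_1KT/c_0\rceil$ comparisons.

It is stopped early with probability at most $c_0$, and suboptimality never exceeds $2\|\theta^\star\|_2\le d/(2\sqrt n)$. The ranking learner therefore has worst-case expected suboptimality at least $c_0d/(2\sqrt n)=\Omega(d/\sqrt{KT})$.

### B.2 Proof of Lemma B.1

Put $W=e^{2B}$. A *direct clock* of $i$ against $p$ proposes at rate $2W$ and accepts when Ratio$(i,p,1/(2W))$ returns $1$. Its rate is $w_i/w_p\ge1/W$ and its price is $O(W^2)$. An item on direct clocks therefore costs $O(W^3)$ in expectation before it rings. Racing all items against one pivot proves part 1.

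For part 2, use Algorithm 1 if $6B>\log K$. Otherwise, give every phase the fixed length $6BR$, and add a final unlimited phase with pivot $p_M$. An item that has not rung by the end of the phase of its own level uses direct clocks from then on.

On a valid ladder, this is exact by Lemma A.3(2). The ordinary clocks cost $O(B)$ per item. An item needs direct clocks with probability at most $e^{-6B}=W^{-3}$, so these add $O(1)$ per item. On any ladder they add at most $O(W^3)=O(K)$ per item. ∎

## C Proof of Theorem 3

Let $L=\log(K/\delta)$. Give each item a worker that makes one comparison per batch. We exclude seven events, each of probability at most $\delta/8$ when the implied constants are large enough. The simulator stops with an arbitrary output if it exceeds its budget.

All calls to Odds below have $\bar\alpha=O(1)$. The cost of $n\ge L$ such calls is dominated by a sum of $n$ geometric variables of constant mean. It is therefore $O(n)$ except with probability $e^{-4L}$.

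**1) The ladder.** Start with one group containing all items. In each group, pick a uniformly random pivot. Classify the other members against it in parallel, as in the proof of Lemma A.2, with $\lceil6L\rceil$ in place of $m_0$. Attach the near members to the pivot. Recurse on the groups above and below, placing their pivots before and after it, respectively.

There are at most $K^2$ tests. We exclude the event that one errs, and the ladder is then sharp.

While no test errs, each step shrinks an item's group to at most $3/4$ of its size with probability at least $1/2$. By Chernoff and union bounds, we may exclude the event that the recursion depth exceeds $O(L)$. We also exclude the event that some classification takes more than $O(L)$ comparisons. The ladder then takes $O(L^2)$ batches.

**2) The race.** Take $R=R_0$ and give every phase the fixed length $\tau=2R_0L$. Worker $i$ generates its own clocks for phases $1,\dots,\ell(i)$ and reports the phase and time of its first ring. The output sorts these reports, so workers never wait for one another.

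To see that this is correct, divide real time into consecutive intervals of lengths $\tau/w_{p_c}$, and rescale each to length $\tau$. This map is increasing and common to all items. The report of $i$ is distributed as the image of an exponential variable of rate $w_i$, censored at the end of phase $\ell(i)$.

Some item is censored with probability at most $Ke^{-2L}$, and we exclude this event. Otherwise, the output agrees with the order of the exponentials, which has the PL law.

**3) The work of one worker.** A worker calls Ratio at most $Y=\sum_k(k+1)N_k$ times, where the $N_k$ are independent Poisson variables with means $O(L2^{-k})$. Since $e^{1/2}<2$, we have $\mathbb Ee^{Y/2}=e^{O(L)}$. We exclude the event that $Y$ exceeds $O(L)$ for some worker.

Replace each call to Ratio by a walk from $1$ driven by Odds$(i,j,\alpha)$. It has no stages, and it returns $1$ exactly when it hits $0$ within $C_2L$ steps. For $v\le1/2$, the unstopped walk hits $0$ with probability $v$. It first does so at step $t$ with probability at most

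$$\big(2\sqrt v/(1+v)\big)^t\le(8/9)^{t/2}.$$

For a large absolute $C_2$, all $O(KL)$ replacements can therefore be coupled to agree with exact coins, outside a sixth excluded event.

Each worker now makes $O(L^2)$ calls to Odds. Outside a seventh event, these take $O(L^2)$ comparisons. ∎

## D Proofs of Theorem 4 and Proposition 1

### D.1 Proof of Theorem 4

Let $n=\lfloor K/2\rfloor$, $g=\min\{B/2,\log n\}\ge1$ and $y=e^{-g}$. The actions are:

- $n$ *high* actions with feature $(1,0)$;
- $n$ *low* actions with feature $(0,1)$;
- two *candidates* $a_\pm$ with features $(1,\pm y)$.

The parameters are $\theta_\pm=(g,\pm\eta)$, where $\eta=2\varepsilon/y\le1/2$. Dividing the features by $\sqrt2$ and multiplying the parameters by $\sqrt2$ gives Assumption 1. Under $\theta_\pm$, the action $a_\pm$ is optimal and every other action has gap at least $y\eta=2\varepsilon$. The task is therefore to identify the sign.

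**Comparisons.** Let $\mu$ be the sigmoid. The KL divergence between Bernoulli laws with logits $z,z'$ is at most $\frac12(z-z')^2$ times the maximum of $\dot\mu$ between them.

If exactly one compared action is low, the logits under $\theta_\pm$ differ by at most $4\eta$, and $\dot\mu\le e^{-g+2\eta}\le ey$ between them. For every other pair, they differ by at most $4y\eta$. Each comparison thus has divergence at most $22y\eta^2$.

By the chain rule and data processing, a learner that is correct with probability $3/4$ under both parameters satisfies

$$\mathbb E_{\theta_+}[\#\text{comparisons}]\ge\frac{\mathrm{kl}(3/4,1/4)}{22y\eta^2}\ge\frac1{44y\eta^2}.\tag{4}$$

**Rankings.** Always offer the $2n$ high and low actions. Let $P_u$ be the law of the ranking when the low reward is $u$, and let $I$ be its Fisher information at $u=0$. The score is a sum of martingale differences over positions. Hence $I=\mathbb E\sum_jq_j(1-q_j)$, where $q_j$ is the conditional probability that position $j$ is filled by a low action.

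Run the exponential race with rates $1$ and $y$. Let $H_t$ and $V_t$ be the numbers of high and low actions remaining at time $t$. They are independent, and positions are filled at rate $H_t+yV_t$. With $0/0=0$,

$$I=\int_0^\infty\mathbb E\,\frac{H_t\cdot yV_t}{H_t+yV_t}\,dt\ \ge\ \frac12\int_0^g\mathbb E\min\{H_t,yV_t\}\,dt.$$

For $t\le g$, the binomial variable $H_t$ has mean at least $ny\ge1$. The Paley–Zygmund inequality gives $\mathbb P(H_t\ge ny/2)\ge1/8$. On this event, $\min\{H_t,yV_t\}\ge yV_t/2$. Also $\mathbb EV_t\ge ne^{-gy}\ge n/2$. Therefore

$$I\ge gny/64.$$

The family $P_u$ is smooth and positive on a finite set, so

$$\sum_\sigma\sqrt{P_\eta(\sigma)P_{-\eta}(\sigma)}=1-I\eta^2/2+o(\eta^2)\le e^{-I\eta^2/4}$$

for small $\eta$. The two errors of the likelihood-ratio test on $T$ rankings sum to at most the $T$-th power of this affinity. For $T=\lceil768/(gny\eta^2)\rceil$, they sum to at most $e^{-3}<0.05$.

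Comparing $T$ with (4) gives the ratio $\Omega(gn)=\Omega(K\min\{B,\log K\})$. ∎

### D.2 Proof of Proposition 1

Use the same instance with $\eta=1$, candidates $(1,\pm\gamma)$ and $\varepsilon=\gamma/2$. Keep $K$ fixed and let $g\to\infty$. Write $\bar\Phi$ for the standard Gaussian upper tail. Under $\theta_\pm$, a given low action beats a given high action with probability

$$p_\pm=\bar\Phi\big((g\mp1)/\sqrt2\big),\qquad\text{and}\qquad p_-=o(p_+).$$

By continuity at $\gamma=0$, we can choose $\gamma>0$ so that the two laws of every comparison are within total variation distance $2p_+$. Couple the runs of a pairwise learner under the two parameters. They differ with probability at most $2p_+\,\mathbb E_{\theta_+}[\#\text{comparisons}]$. Success probability $3/4$ therefore requires at least $1/(4p_+)$ expected comparisons.

Now rank the $2n$ high and low actions. Under $\theta_+$, each of the $n^2$ possible upsets is the event that a standard Gaussian exceeds $z=(g-1)/\sqrt2$. Any two of these Gaussians have correlation at most $1/2$. By considering their sum, two given upsets occur together with probability at most $\bar\Phi(2z/\sqrt3)=o(p_+)$.

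By Bonferroni's inequality, a ranking contains an upset with probability $(1-o(1))n^2p_+$ under $\theta_+$. Under $\theta_-$, this probability is at most $n^2p_-$.

Take $T=\lceil4/(n^2p_+)\rceil$ rankings. Output $a_+$ if any upset occurs, and $a_-$ otherwise. For large $g$, this is correct with probability at least $0.95$ under both parameters. Since $1/(4p_+)=\Omega(TK^2)$, the claim follows. ∎
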